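# A Short Proof of the $(5/3+\varepsilon)$-Approximation for Unsplittable Flow on a Path: Pricing Boxes by Marginal Profit

Claude

*Autonomous unpublished manuscript*

## Abstract

The unsplittable flow on a path problem (UFP) asks for a most profitable set of tasks, each with a subpath and a demand, that respects the edge capacities of a path. Grandoni, Mömke, Wiese, and Zhou [STOC 2018] gave a deterministic polynomial-time $(5/3+\varepsilon)$-approximation for every constant $\varepsilon>0$. Later work improved the ratio, ending with a PTAS.

We give a short and self-contained proof of the $(5/3+\varepsilon)$ result, for arbitrary capacities, demands, and profits. As in the original proof, the capacity reserved for small tasks is cut into boxes. The new idea is to give each box a price that does not depend on the other boxes: the difference between two values of the standard linear program with uniform capacities. One inequality on marginal profits shows both that the total price can be collected and that it is roughly a third or more of the optimal profit from small tasks. The best choice of boxes and large tasks then comes from a single recurrence.

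## 1 Introduction

An instance of *Unsplittable Flow on a Path* (UFP) consists of a path with edge set $E$, capacities $u(e)\in\mathbb N^+$, and a set $T$ of tasks. Task $i$ has a nonempty subpath $P(i)\subseteq E$, a demand $d(i)\in\mathbb N^+$, and a profit $w(i)\ge0$. We write $T_e$ for the set of tasks whose subpath contains $e$, and we extend $d$ and $w$ additively to sets. A set $X\subseteq T$ is *feasible* if $d(X\cap T_e)\le u(e)$ for every edge $e$. We seek a feasible set of maximum profit, and denote this profit by $\mathrm{opt}$.

The problem models jobs with fixed time intervals that share a resource whose supply varies over time. It is strongly NP-hard [6]. Its algorithms traditionally distinguish small tasks, which suit LP rounding [8], from large tasks, which suit dynamic programming [1]. Solving the two cases separately gives the ratio $2+\varepsilon$ [1], and a better ratio requires solutions with much profit from both kinds of tasks.

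Grandoni, Mömke, Wiese, and Zhou [14] were the first to compute such solutions in polynomial time for general instances, and they reached $5/3+\varepsilon$. Grandoni, Mömke, and Wiese then obtained $1+\frac1{e+1}+\varepsilon$, by randomized sketching of the small tasks and the analysis of an associated game [11], and finally a PTAS [12]. To our knowledge, these are the only earlier ways of getting below $2$ in polynomial time.

### 1.1 Our results and techniques

We give a new proof of the main theorem of [14]. The contribution is the simplicity of the proof, as the ratio is weaker than those of [11, 12].

**Theorem 1.** *For every constant $\varepsilon>0$, UFP has a deterministic polynomial-time $(5/3+\varepsilon)$-approximation algorithm.*

We keep the outer plan of [14]. Let $\mathrm{opt}_L$ and $\mathrm{opt}_S$ be the profits of the large and the small tasks in a near-optimal solution. LP rounding gives about $\mathrm{opt}_S$, so it suffices to find a second solution of profit about $\mathrm{opt}_L+\mathrm{opt}_S/3$. For this, a dynamic program (DP) chooses large tasks together with a *profile* $f$, the capacity reserved for small tasks. The region below $f$ is cut into nested boxes.

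The difficulty is that a small task fits into many boxes but may be counted only once. In [14], a horizontal slicing lemma packs half of the optimal small tasks into the boxes. Two nested DPs then fill the boxes greedily while remembering a stack of lower boxes, and a charging argument shows that this loses a further third. Since the stack must be truncated, one more argument deals with tasks that are selected repeatedly.

We replace these steps by a formula. Let $V(I,h)$ be the optimal fractional profit of the small tasks inside a subpath $I$ when all its edges have capacity $h$. The box over $I$ between the heights $h^-$ and $h^+$ gets the price
$$V(I,h^+)-V(I,h^-).$$
The DP adds up prices, and so it needs no record of the small tasks in lower boxes. To justify the prices we use one property of the LP (Lemma 6): *an extra layer of capacity on all of $I$ can only lose value if capacity is first added on prefixes and suffixes of $I$.* Tasks that enter $I$ from outside occupy prefixes and suffixes. The property therefore applies in two directions.

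- If the entering tasks have load $K\le h$, a layer on top of the capacity $h-K$ is worth *at least* as much as a layer on top of $h$. Hence the prices can be collected (Lemma 7).
- If they have load $\Gamma$, of which at most $h$ enters from each side, a layer on top of $3h-\Gamma$ is worth *at most* as much as a layer on top of $h$. Hence the prices add up to about $\mathrm{opt}_S/3$ or more (Lemma 8).

Both proofs are telescoping sums. We also give a short derivation of the task classification, which [14] builds on a result of [13], and we need no class of medium tasks. The only facts used without proof are LP duality, the polynomial-time solvability of LPs, and the total unimodularity of interval matrices (see [17]).

### 1.2 Other related work

Before [1], the known polynomial-time ratios were $O(\log n)$ [3] and $7+\varepsilon$ [6] in general, and $2+\varepsilon$ for uniform capacities [7] and under the no-bottleneck assumption [8]. Approximation schemes with superpolynomial running time appear in [2, 5, 10].

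Several of our ingredients are borrowed.

- The target $\mathrm{opt}_L+\mathrm{opt}_S/3$, the nested boxes, and the use of shifting to separate levels come from [14].
- Creating slack and classifying tasks relative to it is due to [13]. Letting slack pay for large tasks that the DP forgets goes back to [1, 13].
- We create the slack with the local-ratio argument of Bar-Noy et al. [4] for covering a path by intervals.
- Lemma 3 is standard rounding by demand classes, in the style of [8].
- Lemma 6 belongs to the classical theory of substitutes in network flows [9, 15], and its proof is a lattice argument familiar from discrete convex analysis [16].

What we believe to be new is the pricing of boxes and its analysis in Lemmas 7 and 8.

## 2 Overview and Task Classification

For $x\in[0,1]^T$, let $w(x)=\sum_i w(i)x_i$ and let $\ell_x(e)=\sum_{i\in T_e}d(i)x_i$ be the *load* of $x$ on $e$. We identify sets of tasks with their indicator vectors. Inequalities between functions are pointwise. Assume that $1/\varepsilon$ is an integer and at least $12$, and set
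$$\mu=\varepsilon^2,\qquad q=2/\mu,\qquad Q=q^{1/\varepsilon},\qquad U=\max_e u(e).$$

Given an *offset* $r\in\{0,\dots,1/\varepsilon-1\}$, the *scales* are the numbers $q^rQ^k$ with $k\in\mathbb Z$. For $h>0$ let $s(h)$ be the largest scale that is at most $h$, and let $s(0)=0$. A number $h\in[1/(4Q),\,U+1]$ is a *height* if it is an integer multiple of $s(h)$ and $h\le3\varepsilon Q\,s(h)$. There are $O_\varepsilon(\log(U+1))$ heights. Heights of different scales are far apart: if $h$ is a height or $0$, and $h'$ is a height, then
$$s(h)<s(h')\quad\Longrightarrow\quad h\le3\varepsilon h'. \tag{1}$$

A *profile* $f$ assigns a height to every edge, and we abbreviate $s_e=s(f(e))$. With respect to $f$, a task $i$ is *small* if $d(i)\le\mu s_e$ for all $e\in P(i)$, and *large* otherwise. For a set $L$ of large tasks, the tasks *visible* on $e$ are
$$L_e=\{i\in L\cap T_e:\ d(i)>\mu s_e\}.$$
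The pair $(f,L)$ is *admissible* if every edge $e$ satisfies
$$d(L_e)+f(e)+s_e\le u(e)+\tfrac12, \tag{A1}$$
$$\sum_{i\in L_e}\min\{d(i),\mu Qs_e\}\le2\varepsilon Qs_e. \tag{A2}$$
The term $s_e$ in (A1) is slack. The term $\frac12$ is harmless because demands and capacities are integers. Every summand in (A2) exceeds $\mu s_e$, so $|L_e|\le M:=2Q/\varepsilon$.

The following lemma is proved in Appendix A.

**Lemma 2.** *There are an offset, a profile $f^*$, and subsets $\mathrm{OPT}_L,\mathrm{OPT}_S$ of an optimal solution such that*

1. *$(f^*,\mathrm{OPT}_L)$ is admissible;*
2. *the tasks of $\mathrm{OPT}_S$ are small with respect to $f^*$, and their load is at most $f^*$;*
3. *the profits $\mathrm{opt}_L=w(\mathrm{OPT}_L)$ and $\mathrm{opt}_S=w(\mathrm{OPT}_S)$ satisfy $\mathrm{opt}_L+\mathrm{opt}_S\ge(1-6\varepsilon)\,\mathrm{opt}$.*

We select small tasks fractionally and round them as follows.

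**Lemma 3.** *Let $x\in[0,1]^T$ and $\beta:E\to\mathbb R_{\ge0}$ satisfy $d(i)\le\mu\beta(e)$ whenever $x_i>0$ and $e\in P(i)$. In polynomial time we can find a subset $X$ of the support of $x$ with $w(X)\ge w(x)/(1+\varepsilon)$ and $\ell_X\le\ell_x+2\varepsilon\beta$.*

*Proof.* Let $y=x/(1+\varepsilon)$, and let $C_j$ consist of the tasks in the support with $(1+\varepsilon)^{j-1}<d(i)\le(1+\varepsilon)^j$. Since interval matrices are totally unimodular, we can compute $X_j\subseteq C_j$ with
$$w(X_j)\ge\sum_{i\in C_j}w(i)y_i\qquad\text{and}\qquad|X_j\cap T_e|\le\Big\lceil\sum_{i\in C_j\cap T_e}y_i\Big\rceil\quad\text{for all }e.$$
Let $X=\bigcup_jX_j$. The load of $X_j$ on $e$ is at most $\sum_{i\in C_j\cap T_e}d(i)x_i+(1+\varepsilon)^j$. It is zero unless $(1+\varepsilon)^j\le(1+\varepsilon)\mu\beta(e)$. The additive terms therefore sum to at most $(1+\varepsilon)^2\mu\beta(e)/\varepsilon\le2\varepsilon\beta(e)$. ∎

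**Lemma 4.** *A feasible set of profit at least $(1-3\varepsilon)\,\mathrm{opt}_S$ can be computed in deterministic polynomial time.*

*Proof.* Consider the tasks $i$ with $d(i)\le\mu u(e)$ for all $e\in P(i)$. They include $\mathrm{OPT}_S$, because (A1) implies $s_e\le u(e)$. Compute a most profitable fractional solution $x$ on these tasks subject to $\ell_x\le(1-2\varepsilon)u$. Then $w(x)\ge(1-2\varepsilon)\,\mathrm{opt}_S$. Apply Lemma 3 with $\beta=u$. ∎

**Lemma 5.** *A feasible set of profit at least $(1-4\varepsilon)(\mathrm{opt}_L+\mathrm{opt}_S/3)$ can be computed in deterministic polynomial time.*

The better of these two sets is at least as good as their average with weights $2/5$ and $3/5$. Its profit is thus at least
$$\tfrac35(1-4\varepsilon)(\mathrm{opt}_L+\mathrm{opt}_S)\ge\tfrac35(1-10\varepsilon)\,\mathrm{opt}.$$
Theorem 1 follows by rescaling $\varepsilon$. To prove Lemma 5, we price profiles in Section 3 and optimize over admissible pairs in Section 4.

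## 3 Boxes and Their Prices

Fix an offset. Number the edges $1,\dots,|E|$ from left to right, and add dummy edges $0$ and $|E|+1$, which no task uses and on which every profile is $0$. We write $(a,b)$ for the set of edges strictly between $a$ and $b$. A task is *inside* a subpath $I$ if $P(i)\subseteq I$.

For a subpath $I$, a number $h\ge0$, and capacities $c:I\to\mathbb R_{\ge0}$, define
$$\mathrm{LP}_h(I,c)=\max\big\{w(x):\ x\in[0,1]^T,\ \ell_x\le c\text{ on }I,\ x_i=0\text{ unless }P(i)\subseteq I\text{ and }d(i)\le\mu s(h)\big\}.$$
This value is nondecreasing and concave in $c$. It is nondecreasing in $h$ and depends on $h$ only through $s(h)$. Reading a number as a constant function, we put $V(I,h)=\mathrm{LP}_h(I,h)$. Note that $\mathrm{LP}_0(I,c)=0$.

We begin with the inequality on marginal profits.

**Lemma 6 (Marginal profit lemma).** *Let $F(c)=\mathrm{LP}_h(I,c)$. Let $c,g_1,g_2:I\to\mathbb R_{\ge0}$, where $g_1$ is nonincreasing and $g_2$ is nondecreasing from left to right. Then for every constant $\delta\ge0$,*
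$$F(c+g_1+g_2+\delta)-F(c+g_1+g_2)\le F(c+\delta)-F(c).$$

*Proof.* We add $g_1$ and $g_2$ one at a time. By left-right symmetry, it suffices to prove
$$F(c+g+\delta)+F(c)\le F(c+g)+F(c+\delta)$$
for all $c\ge0$ and all nonincreasing $g\ge0$.

Renumber the edges of $I$ as $1,\dots,k$, and let task $i$ use the edges $a_i+1,\dots,b_i$. Write the dual variable of edge $j$ as $\pi_j-\pi_{j-1}$, where $0=\pi_0\le\pi_1\le\dots\le\pi_k$. By LP duality, $F(c)=\min_\pi D(c,\pi)$, where
$$D(c,\pi)=\sum_{j=1}^kc(j)(\pi_j-\pi_{j-1})+\sum_i\max\{0,\ w(i)-d(i)(\pi_{b_i}-\pi_{a_i})\}$$
and $i$ ranges over the tasks allowed in the LP. Let $\pi$ be optimal for $c+g$ and let $\pi'$ be optimal for $c+\delta$. Their pointwise minimum $\underline\pi$ and maximum $\overline\pi$ are again nondecreasing and start at $0$. We claim that
$$D(c,\underline\pi)+D(c,\overline\pi)\le D(c,\pi)+D(c,\pi'). \tag{2}$$
The linear terms on the two sides agree. For each task, the two numbers $\underline\pi_{b_i}-\underline\pi_{a_i}$ and $\overline\pi_{b_i}-\overline\pi_{a_i}$ lie between $\pi_{b_i}-\pi_{a_i}$ and $\pi'_{b_i}-\pi'_{a_i}$, and the two pairs have the same sum. Convexity of the task's term now gives (2).

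Set $g(k+1)=0$ and $\gamma_j=g(j)-g(j+1)\ge0$. Adding $g$ to the capacities adds $\sum_j\gamma_j\pi_j$ to $D(\cdot,\pi)$, and adding $\delta$ adds $\delta\pi_k$. Hence
$$\begin{aligned}
F(c+g+\delta)+F(c)&\le D(c,\underline\pi)+\sum_j\gamma_j\underline\pi_j+\delta\underline\pi_k+D(c,\overline\pi)\\
&\le D(c,\pi)+\sum_j\gamma_j\pi_j+D(c,\pi')+\delta\pi'_k\\
&=F(c+g)+F(c+\delta).\qquad∎
\end{aligned}$$

The *boxes* of a profile $f$ are subpaths arranged in a binary tree, known as the Cartesian tree of $f$. The root is $E=(0,|E|+1)$. The *pivot* of a box $I=(a,b)$ is the leftmost edge $e\in I$ that minimizes $f$. The *children* of $I$ are those of $(a,e)$ and $(e,b)$ that are nonempty. The *bottom*, *top*, and *price* of $I$ are
$$h_I^-=\max\{f(a),f(b)\},\qquad h_I^+=f(e),\qquad p(I)=V(I,h_I^+)-V(I,h_I^-).$$
By induction, $h_I^-\le h_I^+$ and the bottom of a child equals the top of its parent. In particular $p(I)\ge0$. One may picture the rectangles $I\times[h_I^-,h_I^+]$ as tiling the region below $f$. The price of the profile is
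$$\Phi(f)=\sum_{\text{boxes }I}p(I).$$

For every task there is exactly one box $I$ such that the task is inside $I$ and uses the pivot of $I$. We say that the task *belongs to* $I$. Every other task inside $I$ is inside a child of $I$.

We first show that the price of a profile can be collected.

**Lemma 7.** *Given a profile $f$, we can compute in polynomial time a vector $x\in[0,1]^T$, supported on small tasks, with $w(x)\ge\Phi(f)$ and $\ell_x(e)\le f(e)+4\varepsilon s_e$ for every edge $e$.*

*Proof.* We process the boxes starting from the root, and at each box we fix $x_i$ for the tasks that belong to it. At box $I$, let $K_I$ be the load on $I$ of the values fixed at those proper ancestors whose top has scale $s(h_I^+)$. We compute an optimal solution $y^I$ of
$$\mathrm{LP}_{h_I^+}(I,\ h_I^+-K_I)$$
and set $x_i=y_i^I$ for the tasks that belong to $I$. We check below that these capacities are nonnegative. Since $f\ge h_I^+$ on $I$, only small tasks get a positive value.

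*Profit.* If $I$ has a parent $J$, let $z^I$ be the restriction of $y^J$ to the tasks inside $I$. For the root let $z^I=0$. We show by induction from the root that $K_I\le h_I^-$ and
$$w(y^I)-w(z^I)\ge p(I). \tag{3}$$
Write $h^\pm$ for $h_I^\pm$.

If $s(h^-)<s(h^+)$, then $K_I=0$ and $w(y^I)=V(I,h^+)$. Moreover, $z^I$ is feasible for the LP that defines $V(I,h^-)$. This gives (3).

If $s(h^-)=s(h^+)$, then $K_I$ equals $K_J$ plus the load of the values fixed at $J$. The feasibility of $y^J$ gives $\ell_{z^I}+K_I\le h^-$ on $I$. Thus $K_I\le h^-$ and $w(z^I)\le F(h^--K_I)$, where $F=\mathrm{LP}_{h^+}(I,\cdot)$. A task that contributes to $K_I$ uses an edge outside $I$, so it meets $I$ in a prefix or a suffix. Hence $K_I=g_1+g_2$ with $g_1,g_2$ as in Lemma 6. That lemma, with $c=h^--K_I$ and $\delta=h^+-h^-$, yields
$$w(y^I)-w(z^I)\ge F(h^+-K_I)-F(h^--K_I)\ge F(h^+)-F(h^-)=p(I).$$

Each $y^J$ is the sum of the values fixed at $J$ and the vectors $z^I$ of the children of $J$. Summing (3) over all boxes therefore gives $w(x)\ge\Phi(f)$.

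*Load.* The boxes containing an edge $e$ form a chain from the root to the box with pivot $e$, and their tops are at most $f(e)$. Group them by the scale $s$ of their top. If $I$ is the last box of a group, the values fixed in this group put load at most $K_I(e)+\ell_{y^I}(e)\le h_I^+$ on $e$. This is at most $f(e)$ if $s=s_e$, and at most $3\varepsilon Qs$ if $s<s_e$. The latter bounds sum to at most $3\varepsilon s_e\,Q/(Q-1)\le4\varepsilon s_e$.

*Running time.* We solve $|E|$ LPs. All heights are multiples of $1/m$ for some integer $m=O_\varepsilon(1)$, and in the variables $d(i)x_i$ each LP has an interval matrix. If we take vertex solutions, all loads and capacities remain multiples of $1/m$, so the numbers keep polynomial size. ∎

Next we show that the price is large enough.

**Lemma 8.** *If $f$ is a profile and $S$ is a set of small tasks with $\ell_S\le f$, then $w(S)\le(3+8\varepsilon)\Phi(f)$.*

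*Proof.* Consider a box $I=(a,b)$ and write $h^\pm$ for $h_I^\pm$. Let $S_I$ be the set of tasks of $S$ that belong to $I$. Let $\Gamma_I$ be the load on $I$ of the tasks of $S$ that are not inside $I$. Each task contributing to $\Gamma_I$ uses $a$ or $b$, and $f(a),f(b)\le h^-$. Hence $\Gamma_I=g_1+g_2$, where $g_1$ is nonincreasing, $g_2$ is nondecreasing, and $0\le g_1,g_2\le h^-$. Define
$$\Lambda^-(I)=\mathrm{LP}_{h^-}(I,\,3h^--\Gamma_I),\qquad\Lambda^+(I)=\mathrm{LP}_{h^+}(I,\,3h^+-\Gamma_I).$$
We prove that
$$w(S_I)+\sum_{J\text{ child of }I}\Lambda^-(J)\le\Lambda^+(I), \tag{4}$$
$$\Lambda^+(I)-\Lambda^-(I)\le(3+8\varepsilon)\,p(I). \tag{5}$$
Since $\Lambda^-(E)=0$, summing these inequalities over all boxes proves the lemma.

For (4), combine $S_I$ with optimal solutions for the values $\Lambda^-(J)$. The tasks of $S_I$ are small and use the pivot, so they are allowed in $\mathrm{LP}_{h^+}$. On a child $J$ we have $h_J^-=h^+$ and $\Gamma_J=\Gamma_I+\ell_{S_I}$, so the combined load is at most $3h^+-\Gamma_I$. On the pivot $e$ the load is $\ell_S(e)-\Gamma_I(e)\le h^+-\Gamma_I(e)$. Thus the combination is feasible for $\Lambda^+(I)$.

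For (5), let $F=\mathrm{LP}_{h^+}(I,\cdot)$. Suppose first that $s(h^-)=s(h^+)$, and let $\delta=h^+-h^-$. We have
$$3h^--\Gamma_I=h^-+(h^--g_2)+(h^--g_1),$$
where the last two summands are nonnegative, and respectively nonincreasing and nondecreasing. Lemma 6 with the constant $3\delta$, followed by concavity, gives
$$\Lambda^+(I)-\Lambda^-(I)\le F(h^-+3\delta)-F(h^-)\le3\big(F(h^+)-F(h^-)\big)=3p(I).$$

Now suppose that $s(h^-)<s(h^+)$, so that $h^-\le3\varepsilon h^+$ by (1). By concavity and $F(h^-)\ge V(I,h^-)$,
$$F(3h^+)-F(h^+)\le\frac{2h^+}{h^+-h^-}\big(F(h^+)-F(h^-)\big)\le\frac{2}{1-3\varepsilon}\,p(I)\le(2+8\varepsilon)\,p(I).$$
Finally, $\Lambda^+(I)\le F(3h^+)$ and $\Lambda^-(I)\ge V(I,h^-)=F(h^+)-p(I)$. This proves (5). ∎

## 4 The Approximation Algorithm

### 4.1 The algorithm

For each of the $1/\varepsilon$ offsets, we do the following.

1. Compute an admissible pair $(f,L)$ that maximizes $w(L)+\Phi(f)$. Skip the offset if there is no admissible pair.
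2. Compute $x$ from $f$ by Lemma 7.
3. Round $x$ to a set $X$ by Lemma 3, with $\beta(e)=s_e$.

We return the most profitable of the sets $L\cup X$.

**Lemma 9.** *Step 1 can be carried out in deterministic polynomial time.*

*Proof.* A DP cell is a tuple $(a,b,h_a,h_b,A,B)$. Here $a<b$ are edges, possibly dummy ones, each of $h_a,h_b$ is a height or $0$, and $A\subseteq T_a$ and $B\subseteq T_b$ have at most $M$ tasks each. The intended meaning is $h_a=f(a)$, $h_b=f(b)$, $A=L_a$, and $B=L_b$.

If $I=(a,b)$ is empty, the cell has value $0$. Otherwise,
$$\begin{aligned}
\mathrm{DP}(a,b,h_a,h_b,A,B)=\max_{e,h,N}\Big\{&w(N)+V(I,h)-V(I,\max\{h_a,h_b\})\\
&+\mathrm{DP}(a,e,h_a,h,A,C)+\mathrm{DP}(e,b,h,h_b,C,B)\Big\},
\end{aligned}$$
where $C=N\cup\{i\in(A\cup B)\cap T_e:\ d(i)>\mu s(h)\}$. The maximum, which is $-\infty$ if there is no valid choice, ranges over

- an edge $e\in I$ and a height $h$ with $h\ge h_a$ and $h>h_b$;
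- a set $N$ of tasks $i$ with $e\in P(i)\subseteq I$ and $d(i)>\mu s(h)$, such that (A1) and (A2) hold for $e$ with $f(e)=h$ and $L_e=C$.

By (A2) we have $|N|\le|C|\le M$. So there are polynomially many cells and choices, and we can fill the table in order of increasing $b-a$.

Consider any complete expansion of the cell $(0,|E|+1,0,0,\emptyset,\emptyset)$ by valid choices. Each edge is chosen as $e$ exactly once, which defines a profile $f$. Let $L$ be the union of the sets $N$; its tasks are large. By induction on $b-a$, all edges in $(a,b)$ receive heights that are at least $h_a$ and greater than $h_b$. Applied to the two subcells, this shows that $e$ is the leftmost minimizer of $f$ on $I$. Hence the nonempty sets $I$ are the boxes of $f$, each $N$ consists of the tasks of $L$ that belong to $I$, and the expansion has value $w(L)+\Phi(f)$.

Moreover, $C=L_e$ in every cell, by induction from the root. The inclusion $C\subseteq L_e$ is immediate. Conversely, a task of $L_e$ that is inside $I$ lies in $N$. Any other task of $L_e$ uses $a$ or $b$. It is visible there because $s_a,s_b\le s_e$, and so it lies in $A\cup B$. Thus $(f,L)$ is admissible.

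In the other direction, let $(f,L)$ be admissible. In each box $I$ of $f$, choose the pivot $e$, the height $h=f(e)$, and the set $N$ of tasks of $L$ that belong to $I$. Then $h\ge h_a$ and $h>h_b$, since pivots are leftmost minimizers. The tasks in $N$ satisfy $d(i)>\mu s(h)$, since they are large and $e$ minimizes $f$ on their subpaths. As before $C=L_e$, so all choices are valid. An optimal expansion therefore yields the desired pair. ∎

### 4.2 Feasibility and approximation ratio

Condition (A1) accounts only for visible tasks. The other large tasks fit into the slack.

**Lemma 10.** *If $(f,L)$ is admissible, then $\ell_L(e)\le d(L_e)+5\varepsilon s_e$ for every edge $e$.*

*Proof.* Every task $i\in(L\cap T_e)\setminus L_e$ satisfies $\mu s<d(i)\le\mu Qs$ for exactly one scale $s<s_e$. Fix $s$ and consider these tasks.

Each of them is large, so it uses an edge $e'$ with $\mu s_{e'}<d(i)\le\mu Qs$, that is, with $s_{e'}\le s$. It therefore uses the nearest such edge to the left of $e$ or the nearest such edge to the right of $e$, and it is visible there. If $e'$ is one of these two edges, multiplying (A2) by $s/s_{e'}\ge1$ gives
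$$\sum_{i\in L_{e'}}\min\{d(i),\mu Qs\}\le2\varepsilon Qs.$$
So the tasks under consideration have total demand at most $4\varepsilon Qs$. The sum over all scales $s<s_e$ is $4\varepsilon s_e\,Q/(Q-1)\le5\varepsilon s_e$. ∎

*Proof of Lemma 5.* The algorithm is deterministic and runs in polynomial time by Lemmas 3, 7, and 9. By Lemmas 10, 7, and 3 and by (A1), each set $L\cup X$ satisfies
$$\ell_{L\cup X}(e)\le d(L_e)+f(e)+(5+4+2)\,\varepsilon s_e\le u(e)+\tfrac12.$$
The load is an integer, so $L\cup X$ is feasible.

The sets $L$ and $X$ are disjoint, since $L$ consists of large tasks and $X$ of small ones. For the offset of Lemma 2, the optimality of $(f,L)$ and Lemma 8 give
$$(1+\varepsilon)\,w(L\cup X)\ge w(L)+\Phi(f)\ge\mathrm{opt}_L+\Phi(f^*)\ge\mathrm{opt}_L+\frac{\mathrm{opt}_S}{3+8\varepsilon}.$$
Hence $w(L\cup X)\ge(1-4\varepsilon)(\mathrm{opt}_L+\mathrm{opt}_S/3)$. ∎

## A Proof of Lemma 2

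We first create slack by deleting tasks of low total profit, using the local-ratio argument of [4].

**Lemma 11.** *Let $O\subseteq T$ and $\tau:E\to\mathbb R_{\ge0}$ satisfy $\sum_{i\in O\cap T_e}\min\{d(i),\tau(e)\}\ge\tau(e)/\varepsilon$ for every edge $e$. Then some $R\subseteq O$ has $\ell_R\ge\tau$ and $w(R)\le5\varepsilon\,w(O)$.*

*Proof.* Call $R\subseteq O$ a *cover* if $\ell_R\ge\tau$. Note that $O$ is a cover. We prove the lemma for all nonnegative profit functions, by induction on the number of tasks in $O$ with positive profit. Let $Z$ be the set of tasks in $O$ with profit zero. If $Z$ is a cover, take $R=Z$.

Otherwise, let $\rho>0$ be the maximum of $\tau-\ell_Z$, attained at the edge $e^*$. Put $w'(i)=\min\{d(i),\rho\}$ for $i\in(O\setminus Z)\cap T_{e^*}$, and $w'(i)=0$ for all other tasks. Since $\rho\le\tau(e^*)$ and $\ell_Z(e^*)<\tau(e^*)$,
$$w'(O)\ge\frac{\rho}{\tau(e^*)}\sum_{i\in(O\setminus Z)\cap T_{e^*}}\min\{d(i),\tau(e^*)\}\ge(1/\varepsilon-1)\,\rho.$$
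Let $\lambda$ be the largest number for which $w''=w-\lambda w'$ is nonnegative. Fewer tasks have positive profit under $w''$, so by induction there is a cover $R$ with $w''(R)\le5\varepsilon\,w''(O)$. Add $Z$ to $R$, and then delete tasks outside $Z$ as long as $R$ remains a cover. This does not increase $w''(R)$.

By minimality, each $i\in R\setminus Z$ uses an edge $e_i$ on which the other tasks of $R\setminus Z$ have load less than $\tau(e_i)-\ell_Z(e_i)\le\rho$. Consider the tasks $i\in(R\setminus Z)\cap T_{e^*}$ with $e_i\le e^*$, and among them let $j$ have the largest $e_j$. They all use $e_j$, so those other than $j$ have total demand less than $\rho$. Together with $j$, they have $w'$-profit at most $2\rho$. The tasks with $e_i>e^*$ are handled symmetrically. Thus $w'(R)\le4\rho\le5\varepsilon\,w'(O)$, and so
$$w(R)=w''(R)+\lambda w'(R)\le5\varepsilon\,w(O).\qquad∎$$

*Proof of Lemma 2.* Let $\mathrm{OPT}$ be an optimal solution. For each edge $e$, let $\tau(e)$ be the largest $t\ge0$ with
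$$\sum_{i\in\mathrm{OPT}\cap T_e}\min\{d(i),t\}\ge t/\varepsilon.$$
Let $\sigma(e)=\tau(e)+\frac12$ and $\sigma(i)=\min_{e\in P(i)}\sigma(e)$.

We delete two sets from $\mathrm{OPT}$. The first is the set $R$ that Lemma 11 gives for $\mathrm{OPT}$ and $\tau$. The second consists of the tasks with $\sigma(i)\in[\mu s,2s)$ for some scale $s$. The intervals $[\mu q^j,2q^j)$ with $j\in\mathbb Z$ partition $(0,\infty)$, so each task is in the second set for exactly one offset. We choose an offset for which this set has profit at most $\varepsilon\,\mathrm{opt}$. The set $O$ of remaining tasks satisfies
$$w(O)\ge(1-6\varepsilon)\,\mathrm{opt}\qquad\text{and}\qquad\ell_O+\sigma\le u+\tfrac12. \tag{6}$$

Put $s_e=s(\sigma(e)/2)$; the profile defined below will have exactly these scales. Then $2s_e\le\sigma(e)<2Qs_e$, and in particular $s_e>1/(4Q)$. We claim that every edge $e$ satisfies
$$\sum_{i\in O\cap T_e}\min\{d(i),\mu Qs_e\}\le2\varepsilon Qs_e. \tag{7}$$
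Let $t=\mu Qs_e$. A task $i\in O\cap T_e$ has $\sigma(i)\le\sigma(e)<2Qs_e$. Since $Qs_e$ is a scale and $i$ was not deleted, in fact $\sigma(i)<t$. So $i$ uses the nearest edge $e'$ with $\sigma(e')<t$ at or to the left of $e$, or the nearest such edge at or to the right of $e$. For each of these two edges $t>\tau(e')$, and thus
$$\sum_{i\in\mathrm{OPT}\cap T_{e'}}\min\{d(i),t\}<t/\varepsilon=\varepsilon Qs_e.$$
This proves (7).

Let $\mathrm{OPT}_S$ consist of the tasks $i\in O$ with $d(i)\le\mu s_e$ for all $e\in P(i)$, and let $\mathrm{OPT}_L=O\setminus\mathrm{OPT}_S$. Let $f^*(e)$ be the smallest multiple of $s_e$ that exceeds $\ell_{\mathrm{OPT}_S}(e)$. By (7), $\ell_{\mathrm{OPT}_S}(e)\le2\varepsilon Qs_e$, so
$$s_e\le f^*(e)\le3\varepsilon Qs_e<Qs_e.$$
By (6),
$$\ell_{\mathrm{OPT}_L}(e)+f^*(e)+s_e\le\ell_O(e)+2s_e\le u(e)+\tfrac12.$$
These two displays show that $f^*(e)$ is a height of scale $s_e$. Hence $\mathrm{OPT}_S$ and $\mathrm{OPT}_L$ consist of small and large tasks, respectively, with respect to $f^*$. The last display gives (A1), and (7) gives (A2), so Property 1 holds. Property 2 holds by the choice of $f^*$, and Property 3 is part of (6). ∎
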